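# VARIABLE IMPORTANCES IN FINITE SAMPLES

Claude

*Autonomous unpublished manuscript*

## Decomposition and distribution for totally randomized trees

## ABSTRACT

Forests of randomized trees are routinely used to rank input variables by their Mean Decrease Impurity. A theorem of Louppe, Wehenkel, Sutera and Geurts explains these scores when both the sample and the ensemble are infinite: for totally randomized trees, an importance is a weighted sum of conditional mutual informations. This work extends the theorem to $N$ samples and $M$ trees, for every distribution and every number $p$ of categorical inputs.

In the first part, we show that a fully developed forest computes the same decomposition, restricted to the conditioning events of probability at least $1/N$. The remaining bias exceeds a given tolerance in only boundedly many octaves of $N$, and the variances of the $p$ importances sum to $O(1/N)$. Neither bound depends on $p$.

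In the second part, we study the distribution of an importance. If its standard deviation is $\sigma$, its Kolmogorov distance to the normal law is at most $C\log N/(N\sigma)$, with $C$ an absolute constant. The order of this bound is optimal.

Finally, for binary variables and $N=2^{\alpha p}$ with $0<\alpha<1$, we prove that the forest misses the asymptotic importance by $1-\alpha+o(1)$ bits in the worst case, and the best possible estimator by half as much.

## 1 INTRODUCTION

In genomics, medicine or image analysis, a forest is often grown as much to find out which variables matter as to make predictions. The usual score is the Mean Decrease Impurity (MDI), which credits each variable with the impurity removed at the nodes that test it. Its meaning was established by Louppe et al. [2013] and Louppe [2014, Theorem 6.1]. For categorical inputs $V=\{X_1,\dots,X_p\}$, a categorical output $Y$, an infinite sample and infinitely many fully developed totally randomized trees, the importance of $X_j$ is

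$$\mathrm{Imp}(X_j)=\sum_{B\subseteq V^{-j}} w_B\, I(X_j;Y|B),\qquad w_B=\frac{|B|!\,(p-1-|B|)!}{p!},\tag{1.1}$$

where $V^{-j}=V\setminus\{X_j\}$. Sutera et al. [2021] later recognized Equation 1.1 as a Shapley value.

Most of the weight in this formula lies on conditioning sets whose size is proportional to $p$. An actual sample is typically exhausted after about $\log N$ splits. Three questions therefore remain:

(a) What does a forest compute when $N$ is finite and $p$ is arbitrary?

(b) How are the resulting importances distributed? Louppe [2014, Chapter 9] singles this out as the main theoretical problem left open by the dissertation.

(c) How accurately can Equation 1.1 be recovered, by a forest or by any other method?

Later studies have addressed other aspects of MDI. Li et al. [2019] bound the expected importance of independent noise variables in terms of leaf size and depth. Scornet [2023] proves the consistency of MDI for truncated CART in additive models with independent inputs. Li and Melikechi [2026] and Durst et al. [2026] derive asymptotic biases due, respectively, to mixed variable types and to correlations. Soonaye et al. [2026] analyze population trees of finite depth. Outside of forests, Williamson and Feng [2020] construct asymptotically normal estimators of Shapley importances for fixed $p$. To our knowledge, no counterpart of Equation 1.1, and no normal approximation for MDI, is known to hold uniformly in the dimension and in the distribution.

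### 1.1 Outline and contributions

Section 2 fixes notations. Section 3 answers question (a) with Theorem 3.3, of which Equation 1.1 is the limiting case. Section 4 addresses question (b) with the Berry–Esseen bound of Theorem 4.4, and proves its optimality. Section 5 draws consequences for irrelevant variables and answers question (c) for binary variables with Theorem 5.3.

## 2 BACKGROUND

### 2.1 Importances in forests

Let each input take at most $L$ values and let $Y$ take $J\ge2$ values. Their joint distribution $P$ is arbitrary. The learning set consists of $N$ independent copies $\xi_1,\dots,\xi_N$ of $(X_1,\dots,X_p,Y)$. Hats denote quantities computed from the empirical distribution, and logarithms are natural. We call an event $B=b$, with $B\subseteq V$, a *context*.

**Definition 2.1.** *A tree is* fully developed *if every branch tests every input exactly once, with one child for each value of the tested variable. It is* totally randomized *if the variable at each node is drawn uniformly among those still unused, independently of the data and of the other draws.*

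With the Shannon entropy as impurity, the importance of $X_j$ in a tree $\varphi$ is

$$\widehat{\mathrm{Imp}}_\varphi(X_j)=\sum_{t\text{ testing }X_j}\frac{N_t}{N}\,\widehat I(X_j;Y|t),\tag{2.1}$$

where $N_t$ is the number of samples in node $t$. Empty and pure nodes contribute zero, as do their descendants, so stopping the construction there changes nothing.

We write $\widehat{\mathrm{Imp}}_M$ for the average over $M$ independent totally randomized trees, and $\widehat{\mathrm{Imp}}_\infty$ for the expectation over the tree. As shown in the proof of [Louppe, 2014, Theorem 6.1], a context $B=b$ appears as a node testing $X_j$ with probability $w_B$. Hence

$$\widehat{\mathrm{Imp}}_\infty(X_j)=\sum_{B\subseteq V^{-j}}w_B\,\widehat I(X_j;Y|B).\tag{2.2}$$

The sets of any given size have total weight $1/p$.

### 2.2 Probabilistic tools

Throughout, $C$ denotes an absolute constant whose value may change, $\mathbb V$ denotes the variance, and $\mathbb E_k$ integrates over $\xi_k$ alone. We use three standard facts.

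- *Efron–Stein inequality* [Boucheron et al., 2013, Theorem 3.1]. If $G$ is a function of independent variables and $G^{-k}$ is any function not involving the $k$-th one, then $\mathbb VG\le\sum_k\mathbb E(G-G^{-k})^2$.
- *Chernoff bounds* [Mitzenmacher and Upfal, 2005, Theorems 4.4 and 4.5]. A binomial variable $n$ satisfies $\mathbb P(n\le \mathbb En/2)\le e^{-\mathbb En/8}$, and $\mathbb P(n\ge x)\le2^{-x}$ for $x\ge6\,\mathbb En$.
- *Entropy bias* [Paninski, 2003]. For $n\ge1$ observations of a variable with $m$ values, $0\le H-\mathbb E\widehat H\le(m-1)/n$.

## 3 FINITE SAMPLE DECOMPOSITION

**Outline.** In Section 3.1, we bound the variance of the whole vector of importances. In Section 3.2, we identify the decomposition around which it concentrates.

### 3.1 Variance of importances

**Lemma 3.1.** *Let $f(q)=4q\log q-q\log^2q$, with $f(0)=0$. For $0<q\le1$ and $0\le q'\le1$,*

$$q'\log^2(q'/q)\le f(q')-f(q)-f'(q)(q'-q).$$

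*Proof.* By continuity, assume $q'>0$. Put $\lambda=-\log q\ge0$ and $u=\log(q'/q)\le\lambda$. The right-hand side equals $q'[(4+2\lambda)(u-1+e^{-u})-u^2]$. We must therefore show that

$$u^2\le(2+\lambda)(u-1+e^{-u}).$$

For $u\le0$, this follows from $u-1+e^{-u}\ge u^2/2$. For $u\ge0$, it suffices to prove it with $u$ in place of $\lambda$. The difference between the two sides is then $u-2+(2+u)e^{-u}$, which vanishes at $0$ and has derivative $1-(1+u)e^{-u}\ge0$. □

**Theorem 3.2.** *For any fixed fully developed tree $\varphi$,*

$$\sum_{j=1}^p\mathbb V\,\widehat{\mathrm{Imp}}_\varphi(X_j)\le\frac{2(2+\log J)^2}{N}.\tag{3.1}$$

*The same bound holds for any fixed average of such trees, and in particular for $\widehat{\mathrm{Imp}}_\infty$.*

*Proof.* Let $G\in\mathbb R^p$ have coordinates $\sum_{t\text{ testing }X_j}N_t\widehat I(X_j;Y|t)$, and let $G^{-i}$ be the same vector computed without $\xi_i$. Write $\ell(n)=n\log n$. Then

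$$N_t\widehat H(Y|t)=\ell(N_t)-\sum_y\ell(N_{ty}),$$

where $N_{ty}$ counts the samples of class $y$ in $t$. Moreover $\ell(n)-\ell(n-1)=\log n+\rho(n)$, where $\rho(n)=(n-1)\log\frac n{n-1}$ increases from $\rho(1)=0$ towards $1$.

Only the nodes on the branch of $\xi_i$ are affected by its removal. At depth $k$ on this branch, let $n_k$ be the number of samples and $m_k$ the number of those in the class of $\xi_i$. The coordinate of $G-G^{-i}$ for the variable tested at depth $k$ is

$$u_{ik}+[\rho(n_k)-\rho(n_{k+1})]-[\rho(m_k)-\rho(m_{k+1})],\qquad u_{ik}=\log\frac{m_{k+1}/n_{k+1}}{m_k/n_k}.$$

Each bracket defines a nonnegative sequence with sum at most $1$. Hence $\|G-G^{-i}\|^2\le2\sum_ku_{ik}^2+4$.

Let $q_{ty}=N_{ty}/N_t$. Summing over the edges $t\to t'$ between nonempty nodes,

$$\sum_{i,k}u_{ik}^2=\sum_{t\to t'}N_{t'}\sum_{y:\,q_{ty}>0}q_{t'y}\log^2\frac{q_{t'y}}{q_{ty}}.$$

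We apply Lemma 3.1 to each term. The linear parts cancel, since $\sum_{t'}N_{t'}(q_{t'y}-q_{ty})=0$. The remaining parts telescope, and the leaves can be dropped because $f\le0$. With $q_y$ the nonzero class proportions at the root, this leaves

$$\frac1N\sum_{i,k}u_{ik}^2\le-\sum_yf(q_y)=\sum_yq_y\log^2\frac{e^2}{q_y}-4\le(2+\log J)^2-4.$$

The last step uses that $x\mapsto\log^2(e^2x)$ is concave and increasing on $[1,\infty)$. The Efron–Stein inequality now gives Equation 3.1. Averages follow by convexity of the variance. □

For a single empirical entropy, Antos and Kontoyiannis [2001] obtain a variance of order $\log^2N/N$ by bounding the effect of one sample. Here, the effects telescope along a branch. As a result, all $p$ importances share one variance bound, which involves neither $p$ nor the cardinalities of the inputs.

### 3.2 Decomposition over frequent contexts

**Definition 3.1.** *The* importance at resolution $N$ *of $X_j$ is*

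$$\mathrm{Imp}_N(X_j)=\sum_{B\subseteq V^{-j}}w_B\sum_{b:\,P(B=b)\ge1/N}P(B=b)\,I(X_j;Y|B=b).\tag{3.2}$$

*With the weights $\bar w_B=|B|!\,(p-|B|)!/(p+1)!$, which sum to one over $B\subseteq V$, the* critical mass *is*

$$\omega(N)=\sum_{B\subseteq V}\bar w_B\sum_b\min\Big(N\,P(B=b)^2,\frac1N\Big).\tag{3.3}$$

In words, $\omega(N)$ is the mean of $\min(N\mu,1/(N\mu))$, where $\mu$ is the probability of a random context. It measures how often a context is expected to hold about one sample.

**Theorem 3.3.** *For every distribution, all $p,N\ge1$ and all $1\le M\le\infty$,*

$$\mathbb E\max_j\big|\widehat{\mathrm{Imp}}_M(X_j)-\mathrm{Imp}_N(X_j)\big|\le L^2J\,\omega(N)+(2+\log J)\sqrt{\frac2N+\frac1M}.\tag{3.4}$$

*Furthermore,*

$$\omega(N)\le\frac{L^p}{N}\qquad\text{and}\qquad\sum_{N\ge1}\frac{\omega(N)}N\le2.\tag{3.5}$$

*For every $\epsilon>0$, the sizes $N$ with $\omega(N)>\epsilon$ meet at most $6/\epsilon$ of the octaves $[2^m,2^{m+1})$.*

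*Proof.* Consider a context of probability $\mu>0$ holding $n$ samples. Let $I$ and $\widehat I$ be the true and empirical mutual informations of $X_j$ and $Y$ within it. Conditioning on $n$ and applying the entropy bias bound to $X_j$, $Y$ and $(X_j,Y)$ gives

$$\Big|\mathbb E\Big[\frac nN\widehat I\Big]-\mu I\Big|\le\frac{LJ}N.\tag{3.6}$$

Since $\widehat I=0$ for $n\le1$, we also have

$$0\le\mathbb E\Big[\frac nN\widehat I\Big]\le\frac{\log J}N\,\mathbb E[n(n-1)]\le N\mu^2\log J.\tag{3.7}$$

We use Equation 3.6 when $\mu\ge1/N$ and Equation 3.7 otherwise. Writing $\omega_B$ for the inner sum of Equation 3.3, we get

$$\big|\mathbb E\,\widehat{\mathrm{Imp}}_\infty(X_j)-\mathrm{Imp}_N(X_j)\big|\le LJ\sum_{B\subseteq V^{-j}}w_B\,\omega_B.$$

Now $w_B=\bar w_B+\bar w_{B\cup\{X_j\}}$. Also, dividing a mass $\mu$ into at most $L$ parts leaves a sum of squares of at least $\mu^2/L$, so that $\omega_B\le L\,\omega_{B\cup\{X_j\}}$. The bias is thus at most $L^2J\omega(N)$ for every $j$.

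The importances of one tree are nonnegative and sum to at most $\log J$. Given the sample, the trees are independent. By Theorem 3.2,

$$\sum_j\mathbb V\,\widehat{\mathrm{Imp}}_M(X_j)\le\frac{2(2+\log J)^2}N+\frac{\log^2J}M.$$

Bounding the maximum by the Euclidean norm proves Equation 3.4.

The first part of Equation 3.5 holds because each $B$ has at most $L^p$ contexts. For the second, every $\mu>0$ satisfies

$$\sum_{N\ge1}\min(\mu^2,N^{-2})\le\int_0^\infty\min(\mu^2,x^{-2})\,dx=2\mu,$$

and we sum over $b$ and average over $B$. Finally, $\omega$ varies by a factor of at most $2$ within an octave. An octave in which it exceeds $\epsilon$ therefore contributes at least $\frac\epsilon2\log2>\epsilon/3$ to the series. □

For a fixed distribution, $\mathrm{Imp}_N=\mathrm{Imp}$ for large $N$ and $\omega(N)\to0$, so that Theorem 3.3 contains Equation 1.1. It also applies when $p$ is much larger than $N$, with arbitrary dependence between the inputs. The weights of the asymptotic decomposition are unchanged, and the sample size decides which contexts are counted. We show in Section 5.1 that the exceptional sizes cannot be avoided.

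## 4 DISTRIBUTION OF IMPORTANCES

**Outline.** In Section 4.1, we prove a normal approximation for combinations of empirical entropies computed from the same sample. In Section 4.2, we apply it to importances and show that it is optimal.

Normal approximations for the empirical entropy of a single partition are known under various conditions on the cell probabilities [Morris, 1975; Paninski, 2003; Yu and Miao, 2026]. An importance combines exponentially many overlapping partitions, with cells of all sizes and coefficients of both signs. We use Stein's method with resampled coordinates, in the line of Chatterjee [2008] and Lachièze-Rey and Peccati [2017]. The monotonicity argument for the remainder is that of Shao and Zhang [2019]. The estimates specific to our problem are Lemmas 4.1 and 4.2.

### 4.1 Combinations of entropies

For a partition $\mathcal C$ of the support of $P$, let $\mathcal C(z)$ be the cell containing $z$, let $n_c$ be the number of samples in cell $c$, and put $S_{\mathcal C}=\sum_{c\in\mathcal C}\ell(n_c)$. We assume $N\ge3$ and consider

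$$F=\sum_{\mathcal C}\lambda_{\mathcal C}S_{\mathcal C},\qquad\sum_{\mathcal C}|\lambda_{\mathcal C}|\le1,\qquad s^2=\mathbb VF>0,\tag{4.1}$$

where the partitions and coefficients are deterministic. Superscripts, as in $n_c^{-i}$ or $n_c^{-ik}$, indicate samples left out of a count.

The differences $\ell_1(n)=\ell(n+1)-\ell(n)$ and $\ell_2(n)=\ell_1(n+1)-\ell_1(n)$ satisfy

$$\log(n+1)\le\ell_1(n)\le1+\log(n+1),\qquad\frac1{n+1}\le\ell_2(n)\le\frac2{n+1}.\tag{4.2}$$

The bounds on $\ell_1$ restate $0\le\rho\le1$. The lower bound on $\ell_2$ is Jensen's inequality for $\ell_2(n)=\int_{[0,1]^2}(n+u+v)^{-1}du\,dv$. The upper bound follows from $\log x\le x-1$ in $\ell_2(n)=(n+2)\log\frac{n+2}{n+1}+n\log\frac n{n+1}$.

We first show that the Efron–Stein inequality loses at most a logarithmic factor and an additive constant for $F$, whatever cancellations occur between partitions.

**Lemma 4.1.** *The sum $\mathcal E=\sum_k\mathbb E(F-\mathbb E_kF)^2$ satisfies $\mathcal E\le\lceil3\log_2N\rceil s^2+16$.*

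*Proof.* Let $F=\sum_{m=0}^NF_m$ be the orthogonal Hoeffding decomposition, in which $F_m$ gathers the terms involving exactly $m$ samples. Then $s^2=\sum_{m\ge1}\|F_m\|_2^2$ and $\mathcal E=\sum_mm\|F_m\|_2^2$. We have

$$\ell(n)=\int_0^\infty\big[e^{-nv}-1+n(1-e^{-v})\big]\frac{dv}{v^2},$$

since both sides have second derivative $1/n$ and vanish at $n=0$ and $n=1$. In $\ell(n_c)$, only the term $e^{-n_cv}$ contributes to orders $m\ge2$.

With $u=1-e^{-v}$ and $\mu=P(c)$,

$$e^{-n_cv}=\prod_{i=1}^N\big[(1-u\mu)-u(1(\xi_i\in c)-\mu)\big].$$

Its component of order $m$ has squared norm $\binom Nm\kappa_0^{N-m}\kappa_1^m$, where $\kappa_0=(1-u\mu)^2$ and $\kappa_1=u^2\mu(1-\mu)$. Note that

$$\kappa_0+2\kappa_1=1-2u\mu(1-u)-u^2\mu^2\le1.$$

Since $\binom Nm\le N^2\binom{N-2}{m-2}$, the binomial theorem bounds the squared norm by $N^2\kappa_1^22^{2-m}$. The norm is thus at most $Nu^2\mu\,2^{1-m/2}$.

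We sum over cells and partitions, and integrate using $\int_0^\infty u^2v^{-2}dv\le2$. This gives $\|F_m\|_2\le4N2^{-m/2}$. With $m_0=\lceil3\log_2N\rceil$, the orders up to $m_0$ contribute at most $m_0s^2$ to $\mathcal E$. The others contribute at most $16N^32^{-m_0}\le16$. □

Let now $\xi_1',\dots,\xi_N'$ be an independent copy of the sample, and let $F^{(i)}$ be $F$ with $\xi_i'$ in place of $\xi_i$. With $\mathcal G_i=\sigma(\xi_1,\dots,\xi_i,\xi_i')$, define

$$D_i=F-F^{(i)}=\sum_{\mathcal C}\lambda_{\mathcal C}\big[\ell_1(n^{-i}_{\mathcal C(\xi_i)})-\ell_1(n^{-i}_{\mathcal C(\xi_i')})\big],\qquad A_i=\mathbb E[D_i|\mathcal G_i].$$

Let $d_i=\mathbb E[F|\xi_1,\dots,\xi_i]-\mathbb E[F|\xi_1,\dots,\xi_{i-1}]$, and let $d_i'$ be $d_i$ with $\xi_i'$ in place of $\xi_i$. Then $A_i=d_i-d_i'$, and

$$|A_i|,|D_i|\le2\log N,\qquad\sum_i\mathbb EA_i^2=2s^2,\qquad\sum_i\mathbb ED_i^2=2\mathcal E.\tag{4.3}$$

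**Lemma 4.2.** *If $s\ge\log N$, then $U_1=\sum_iA_iD_i$ and $U_2=\sum_i|A_i|D_i$ both have variance at most $Cs^2\log^2N$.*

*Proof.* For $k\ne i$, deleting $\xi_k$ from the sample turns $D_i$ into $D_i-\delta_{ik}$, where

$$\delta_{ik}=\sum_{\mathcal C}\lambda_{\mathcal C}\big[1(\xi_i\in\mathcal C(\xi_k))-1(\xi_i'\in\mathcal C(\xi_k))\big]\,\ell_2(n^{-ik}_{\mathcal C(\xi_k)}).$$

Put $a_{ik}=\mathbb E[\delta_{ik}|\mathcal G_i]$ for $k<i$, and $a_{ik}=0$ for $k>i$. Neither $D_i-\delta_{ik}$ nor $A_i-a_{ik}$ involves $(\xi_k,\xi_k')$. Let $\gamma_{ik}=|\delta_{ik}|+|a_{ik}|\le4$, and set all diagonal entries to zero.

*Row sums.* Suppose the cell of $\xi_i$ in $\mathcal C$ holds $n\ge1$ other samples. Their total contribution is $n\ell_2(n-1)\le2$, and the same holds for the cell of $\xi_i'$. Hence $\sum_k|\delta_{ik}|\le4$. Taking conditional expectations,

$$\sum_k\gamma_{ik}\le8.\tag{4.4}$$

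*Column sums.* Let $\beta=128\log N/(N-2)$. For a fixed cell $c$ of probability $\mu$, put $\tau_c=\min(2,\beta/\mu)$. We claim that

$$\mathbb P\big(\ell_2(n_c^{-ik})>\tau_c\big)\le N^{-8}.\tag{4.5}$$

The event is empty if $\mu\le\beta/2$. Otherwise, by Equation 4.2, it forces $n_c^{-ik}<2\mu/\beta\le(N-2)\mu/2$. This has probability at most $e^{-(N-2)\beta/16}=N^{-8}$.

The column sum $\Gamma_k=\sum_i\gamma_{ik}$ is at most $\sum_{\mathcal C}|\lambda_{\mathcal C}|Z_{k,\mathcal C(\xi_k)}$, where

$$Z_{k,c}=\sum_{i\ne k}\big[1(\xi_i\in c)+1(\xi_i'\in c)\big]\Big(\ell_2(n_c^{-ik})+\mathbb E[\ell_2(n_c^{-ik})|\mathcal G_i]\Big).$$

The sum $\nu_c$ of the indicators is binomial with parameters $2N-2$ and $\mu$. By Equation 4.5 and Jensen's inequality, $\mathbb E(Z_{k,c}-2\tau_c\nu_c)_+\le8N^{-7}$. Outside an event of probability $N^{-8}$, we have $\nu_c\le12N\mu+12\log N$, and then

$$2\tau_c\nu_c\le24N\beta+48\log N\le C_0\log N$$

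for an absolute constant $C_0$. In all cases, $2\tau_c\nu_c\le8N$. Hence $\mathbb E(Z_{k,c}-C_0\log N)_+\le16N^{-7}$. For fixed $c$, the variable $Z_{k,c}$ does not involve $\xi_k$. Conditioning on $\xi_k$ and using convexity gives

$$\mathbb E(\Gamma_k-C_0\log N)_+\le16N^{-7}.\tag{4.6}$$

*Sum of squares.* For $k<i$, we have $a_{ik}-\mathbb E_ka_{ik}=A_i-\mathbb E_kA_i$, whose mean square is $2\mathbb E(d_i-\mathbb E_kd_i)^2$. The variables $d_i-\mathbb E_kd_i$ are martingale differences of $F-\mathbb E_kF$. These mean squares therefore sum, over $i>k$ and then over $k$, to at most $2\mathcal E$.

Next, $\mathbb E_ka_{ik}=\mathbb E[\mathbb E_k\delta_{ik}|\mathcal G_i]$, and

$$|\mathbb E_k\delta_{ik}|\le\sum_{\mathcal C}|\lambda_{\mathcal C}|\sum_{z=\xi_i,\xi_i'}P(\mathcal C(z))\,\ell_2(n^{-ik}_{\mathcal C(z)}).$$

By Equation 4.5, applied conditionally on $(\xi_i,\xi_i')$, this has $L^2$ norm at most $2\beta+4N^{-4}$. Consequently,

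$$\sum_{i,k}\mathbb Ea_{ik}^2\le2\mathcal E+C\log^2N.\tag{4.7}$$

*Conclusion.* Let $\theta$ be either the identity or the absolute value, and put

$$U=\sum_i\theta(A_i)D_i,\qquad U^{-k}=\sum_{i\ne k}\theta(A_i-a_{ik})(D_i-\delta_{ik}).$$

Then $|U-U^{-k}|\le|A_kD_k|+\sum_i\gamma_{ik}(|A_i|+|D_i|+|a_{ik}|)$. By the Cauchy–Schwarz inequality,

$$(U-U^{-k})^2\le2A_k^2D_k^2+6\,\Gamma_k\sum_i\gamma_{ik}(A_i^2+D_i^2+a_{ik}^2).$$

The last sum is at most $CN\log^2N$. By Equation 4.6, replacing $\Gamma_k$ with $C_0\log N$ thus costs at most $CN^{-6}\log^2N$ in expectation. We apply the Efron–Stein inequality to the pairs $(\xi_k,\xi_k')$, together with Equations 4.3, 4.4 and 4.7:

$$\mathbb VU\le Cs^2\log^2N+C\log N\,(s^2+\mathcal E+\log^2N).$$

Lemma 4.1 and $s\ge\log N$ complete the proof. □

For a random variable $T$ of positive variance, let

$$d_K(T)=\sup_x\Big|\mathbb P\big(T\le\mathbb ET+x\sqrt{\mathbb VT}\big)-\Phi(x)\Big|,$$

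where $\Phi$ is the standard normal distribution function.

**Theorem 4.3.** *Every statistic of the form 4.1 satisfies $d_K(F)\le C\log N/s$.*

*Proof.* We may assume $s\ge\log N$. Put $W=(F-\mathbb EF)/s$ and $W_i=W-D_i/s$, and fix $x$. Let $f$ be the bounded solution of Stein's equation

$$f'(w)=wf(w)+1(w\le x)-\Phi(x).$$

It satisfies $|f'|\le1$, and $wf(w)$ is increasing and bounded by $1$ in absolute value [Chen et al., 2011, Lemma 2.3]. Hence $g(w)=wf(w)+1(w>x)$ is increasing, $|g|\le2$, and $|f'(w)-f'(w')|\le|g(w)-g(w')|$. It follows that

$$\Big|f(W)-f(W_i)-\frac{D_i}sf'(W)\Big|\le\frac{D_i}s\big(g(W)-g(W_i)\big).\tag{4.8}$$

Swapping $\xi_i$ and $\xi_i'$ preserves the joint law, exchanges $W$ and $W_i$, and changes the signs of $A_i$ and $D_i$. Since $\mathbb E[A_i|\xi_1,\dots,\xi_N]=d_i$,

$$\mathbb E[Wf(W)]=\frac1s\sum_i\mathbb E[A_if(W)]=\frac1{2s}\sum_i\mathbb E\big[A_i(f(W)-f(W_i))\big].$$

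Equation 4.8 and a second use of the swap give

$$\Big|\mathbb E[Wf(W)]-\frac{\mathbb E[U_1f'(W)]}{2s^2}\Big|\le\frac1{2s^2}\sum_i\mathbb E\big[|A_i|D_i(g(W)-g(W_i))\big]=\frac{\mathbb E[U_2\,g(W)]}{s^2}.$$

Finally, $\mathbb EU_1=\sum_i\mathbb EA_i^2=2s^2$, and $\mathbb EU_2=0$ by the swap. Therefore

$$|\mathbb P(W\le x)-\Phi(x)|=\big|\mathbb E[f'(W)-Wf(W)]\big|\le\frac{\sqrt{\mathbb VU_1}}{2s^2}+\frac{2\sqrt{\mathbb VU_2}}{s^2},$$

and Lemma 4.2 concludes. □

### 4.2 Normal approximation of importances

**Theorem 4.4.** *Let $\widehat{\mathrm{Imp}}$ be computed from $N\ge3$ samples, using either the infinite totally randomized ensemble or any fixed forest of fully developed trees. Let $a\in\mathbb R^p$, and suppose that $T=\sum_ja_j\widehat{\mathrm{Imp}}(X_j)$ has standard deviation $\sigma>0$. Then*

$$d_K(T)\le C\,\|a\|_1\,\frac{\log N}{N\sigma}.\tag{4.9}$$

*The constant does not depend on the distribution, on $p$, $L$ or $J$, or on the forest.*

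*Proof.* In a fully developed tree, the nodes testing $X_j$ form a partition $\mathcal C$. Write $\mathcal C\vee X_j$ for its refinement by the value of $X_j$, and likewise for $Y$. Equation 2.1 becomes

$$N\,\widehat{\mathrm{Imp}}_\varphi(X_j)=S_{\mathcal C}-S_{\mathcal C\vee X_j}-S_{\mathcal C\vee Y}+S_{\mathcal C\vee X_j\vee Y}.\tag{4.10}$$

After averaging over trees, $NT/(4\|a\|_1)$ is of the form 4.1, and Theorem 4.3 applies. □

For $M$ random trees, the theorem holds conditionally on the trees. It covers single importances as well as the differences that decide a ranking. Each of these is approximately normal unless its standard deviation is already as small as $O(\log N/N)$. The next result shows that neither this threshold nor the rate can be improved.

**Proposition 4.5.** *Let $p=1$ and let $X_1=Y$ be Bernoulli with parameter $\kappa/N$. For large $N$, uniformly in $1\le\kappa\le\sqrt N$, the importance of $X_1$ has $N\sigma\asymp\sqrt\kappa\log N$ and $d_K\asymp\log N/(N\sigma)$.*

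*Proof.* If $n$ counts the ones, then $N\widehat{\mathrm{Imp}}(X_1)=G(n)=\ell(N)-\ell(n)-\ell(N-n)$. By Equation 4.2, the increments of $G$ are at most $2\log N$ in absolute value. They are at least $\frac13\log N$ for $n\le6\sqrt N$, and $\mathbb P(n>6\sqrt N)\le2^{-6\sqrt N}$. Writing the variance as $\frac12\mathbb E(G(n)-G(n'))^2$, with $n'$ an independent copy of $n$, gives the first claim.

By Chebyshev's inequality, some value of $n$ has probability at least $1/(C\sqrt\kappa)$. The distance to a continuous law is at least half of this mass. The matching upper bound is Theorem 4.4. □

## 5 FURTHER INSIGHTS

**Outline.** In Section 5.1, we examine irrelevant variables in finite samples. In Section 5.2, we determine how much of Equation 1.1 can be learned. Section 5.3 gives an example.

### 5.1 Relevance of variables

A variable is *irrelevant* if $I(X_j;Y|B)=0$ for all $B\subseteq V^{-j}$. Asymptotically, irrelevant variables are exactly those of zero importance, and they do not affect the other importances [Louppe, 2014, Theorems 6.3 and 6.5].

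At resolution $N$, the importance of $X_j$ is positive if and only if $X_j$ and $Y$ are dependent in some context of probability at least $1/N$. In particular, Equation 3.4 bounds the expected largest score among all irrelevant variables, however many there are.

The exceptional sizes of Theorem 3.3 do occur. Let $N=2^m\ge2$, and let $X_1$, $Y$ and $m$ further bits be fair and independent. Take $R$ copies of each of these $m$ bits as the remaining inputs. As $R\to\infty$, the sets $B$ containing a copy of every bit have total weight tending to one. Each has $N$ equiprobable contexts. A context holds exactly two samples with probability at least $1/(2e)$, and these differ in both $X_1$ and $Y$ with probability $1/4$. The irrelevant variable $X_1$ thus has expected importance at least $\log2/(4e)-o(1)$, no matter how large $N$ is.

We turn to the distribution of the score of an irrelevant variable. For $p=1$ and a fixed distribution, it has the classical chi-square limit. Theorem 4.4 shows that it becomes normal in growing dimension.

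**Proposition 5.1.** *Let the $p\ge2$ inputs be independent fair bits, let $\max_yP(Y=y|V)\le1-\eta$ almost surely for some $\eta>0$, and let $X_j$ be irrelevant. For $N\ge3$ and $k=\min(p-1,\lfloor\log_2N\rfloor)$,*

$$d_K\big(\widehat{\mathrm{Imp}}_\infty(X_j)\big)\le C\eta^{-1/2}\,p\,2^{-k^2/(2p)}\log N.$$

*For fixed $\eta$, this tends to zero whenever $\log\log N\ll p\ll\log^2N/\log\log N$.*

*Proof.* Here $X_j$ is independent of $(V^{-j},Y)$. Code its sample values as $\varepsilon_i=\pm1$, and let $\zeta_i$ be the rest of $\xi_i$. Put $G=N\widehat{\mathrm{Imp}}_\infty(X_j)$ and $h(\zeta_1,\zeta_2)=\mathbb E[G\varepsilon_1\varepsilon_2|\zeta_1,\zeta_2]$. The variables $\varepsilon_i\varepsilon_lh(\zeta_i,\zeta_l)$, for $i<l$, are centered and orthogonal. Bessel's inequality gives $\mathbb VG\ge\binom N2\mathbb Eh^2$.

Up to terms that omit $\xi_1$ or $\xi_2$, the statistic $S_{\mathcal C}$ equals $1(\xi_2\in\mathcal C(\xi_1))\,\ell_2(n^{-12}_{\mathcal C(\xi_1)})$. Expand Equation 2.2 as in Equation 4.10. When the two outputs differ, only the partitions generated by $(B,X_j)$ contribute to $h$. In that case,

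$$h=-\frac12\sum_Bw_B\,1(\zeta_1,\zeta_2\text{ agree on }B)\;\mathbb E\ell_2(n_B),$$

where $n_B$ is binomial with parameters $N-2$ and $2^{-|B|-1}$.

For $|B|=k$, Equation 4.2 and Jensen's inequality give $\mathbb E\ell_2(n_B)\ge2^{k+1}/(3N)$. Hence $|h|\ge2^k\pi/(3pN)$, where $\pi$ is the fraction of the sets of size $k$ on which the two samples agree. For independent uniform sets $B,B'$ of this size,

$$\mathbb E(2^k\pi)^2=\mathbb E\,2^{|B\cap B'|}\ge2^{k^2/p}.$$

Given the inputs, the outputs differ with probability at least $\eta$. Therefore $\mathbb VG\ge\eta\,2^{k^2/p}/(27p^2)$, and Theorem 4.4 concludes. □

Theorem 3.3 also determines how irrelevant variables alter the importances of the others.

**Proposition 5.2.** *Fix the joint distribution of $Y$ and of a set $V_R$ of $r$ inputs. Append $p-r$ fair bits, independent of each other and of $(V_R,Y)$. If $p,M\to\infty$ and $(\log_2N)/p\to\alpha\in(0,1]$, then for each $X_j\in V_R$,*

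$$\widehat{\mathrm{Imp}}_M(X_j)\longrightarrow\sum_{B\subseteq V_R^{-j}}I(X_j;Y|B)\int_0^\alpha t^{|B|}(1-t)^{r-1-|B|}\,dt\quad\text{in mean}.\tag{5.1}$$

*Proof.* As in Owen [1972], write $w_B=\int_0^1t^{|B|}(1-t)^{p-1-|B|}dt$. A set of law $w$ is thus obtained by drawing $t$ uniformly and keeping each variable of $V^{-j}$ with probability $t$. The same holds for $\bar w$ on $V$.

Given $t$, we have $|B|/p\to t$ in probability. Every context of positive probability has probability $\mu=2^{-|B|+O(1)}$. Thus $N\mu\to\infty$ if $t<\alpha$, and $N\mu\to0$ if $t>\alpha$. Conditioning on appended bits leaves the mutual informations unchanged. By dominated convergence, $\omega(N)\to0$ and $\mathrm{Imp}_N(X_j)$ tends to the stated limit. Theorem 3.3 concludes. □

The fully developed forest therefore behaves, for these variables, as if it had been pruned at depth $\alpha p$ (compare [Louppe, 2014, Proposition 6.6]). Soonaye et al. [2026] find a related effect of noise variables in population trees whose depth is limited by design.

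### 5.2 Recovering the asymptotic importances

One may hope that a better estimator could restore the contexts missing from Equation 3.2. In the worst case, it can gain only a factor of two. Our lower bound uses moment matching, a technique developed for support size and entropy estimation [Raskhodnikova et al., 2009; Wu and Yang, 2016].

**Theorem 5.3.** *Let all variables be binary, let $0<\alpha<1$ and let $N=\lceil2^{\alpha p}\rceil$. As $p\to\infty$,*

$$\sup_P\mathbb E\big|\widehat{\mathrm{Imp}}_\infty(X_1)-\mathrm{Imp}(X_1)\big|\to(1-\alpha)\log2,\tag{5.2}$$

$$\inf_T\sup_P\mathbb E\big|T-\mathrm{Imp}(X_1)\big|\to\tfrac12(1-\alpha)\log2,\tag{5.3}$$

*where $T$ ranges over all estimators based on the learning set.*

*Proof. Upper bounds.* We apply Equation 3.6, and Theorem 3.2 for a tree that tests the variables of $B$ and then $X_1$. This gives

$$\mathbb E|\widehat I(X_1;Y|B)-I(X_1;Y|B)|\le2^{|B|+2}/N+C/\sqrt N,$$

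which tends to zero uniformly over $|B|\le\alpha p-\sqrt p$. The other sets have total weight $1-\alpha+o(1)$, and their true and empirical terms lie in $[0,\log2]$. This proves the upper bound in Equation 5.2. Replacing these empirical terms with $\frac12\log2$ proves the one in Equation 5.3.

*Lower bound for the forest.* Take independent fair inputs and $Y=X_1$, so that $\mathrm{Imp}(X_1)=\log2$. By Proposition 5.2, the forest converges to $\alpha\log2$.

*Two priors.* Fix $\gamma\in(\alpha,1)$ and $\epsilon>0$. Put $Q=\lceil2^{\gamma p}\rceil$ and $\nu=2N/Q$, and fix an integer $m\ge2$ such that $Q\nu^{m+1}\to0$. Let $s_0=c_0=1$, and let $s_l=lA$ for $1\le l<m$. For a large enough constant $A\ge1$, there are reals $c_1,\dots,c_{m-1}$ with

$$\sum_{l=0}^{m-1}c_ls_l^d=0\quad(2\le d\le m),\qquad\sum_{l\ge1}|c_l|s_l\le\epsilon.\tag{5.4}$$

Indeed, the equalities form the invertible Vandermonde system $\sum_{l\ge1}(c_ls_l)\,l^{d-1}=-A^{1-d}$, whose solution tends to zero as $A\to\infty$.

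Under the prior $\Pi_\pm$, each of $Q$ clusters $z$ independently receives:

- an address, uniform in $\{0,1\}^{p-1}$;
- an independent level $l(z)$, equal to $l$ with probability proportional to $|c_l|$;
- a parameter $\theta_z$, uniform in $\{0,1\}$ if $\pm c_{l(z)}>0$, and equal to $\frac12$ otherwise.

These define a distribution $P$ as follows. A cluster $Z$ is drawn with probabilities $\pi_z$ proportional to $s_{l(z)}$, so that $\pi_z\le s_{l(z)}/Q\le mA/Q$. Its address is $(X_2,\dots,X_p)$. Given $Z$, a bit $U$ is drawn with mean $\theta_Z$. Finally, $X_1$ is an independent fair bit and $Y=X_1\oplus U$. Then

$$I(X_1;Y|B)=\log2-H(U|B).$$

*The importances are separated.* Suppose first that $k=|B|\le\gamma p-\sqrt p$. Given the levels, each $P(B=b,U=u)$ has prior mean $2^{-k-1}$ and variance at most $2^{-k}\sum_z\pi_z^2$. Now $\log2-H(U|B)$ is at most the Kullback–Leibler divergence of $(B,U)$ from the uniform law, hence at most its chi-square divergence. Its prior mean is thus at most $2^{k+2}mA/Q\to0$.

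Suppose next that $k\ge\gamma p+\sqrt p$. The clusters whose address agrees on $B$ with that of another cluster have expected mass at most $Q2^{-k}\to0$. Hence $\mathbb E|H(U|B)-H(U|Z)|\to0$. By Equation 5.4, the clusters of nonzero level have expected mass at most $\epsilon$. On the others, $U$ is constant under $\Pi_+$ and fair under $\Pi_-$.

The sets of intermediate size have total weight $o(1)$. With $\Delta=(1-\gamma)\log2$, we obtain

$$\mathbb E_+|\mathrm{Imp}(X_1)-\Delta|\le\epsilon+o(1),\qquad\mathbb E_-\mathrm{Imp}(X_1)\le\epsilon+o(1).\tag{5.5}$$

*The samples are indistinguishable.* Reveal the address of every cluster, along with two Poisson counts $n_1$ and $n_0$. Given the parameters, these counts are independent, with means $\nu s_{l(z)}\theta_z$ and $\nu s_{l(z)}(1-\theta_z)$. They stand for observations with $U=1$ and $U=0$. Their grand total has mean at least $2N$, so it is at least $N$ with probability $1-o(1)$. On that event, we shuffle the observations, keep the first $N$ and add independent values of $X_1$. This produces a learning set from $P$. It therefore suffices to compare the laws of the counts.

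For one cluster, and $n=n_0+n_1$, the probabilities of $(n_0,n_1)$ under the two priors differ by

$$\frac{\frac12\big[1(n_0=0)+1(n_1=0)\big]-2^{-n}}{n_0!\,n_1!\,\sum_l|c_l|}\;\sum_lc_l\,e^{-\nu s_l}(\nu s_l)^n.$$

The first factor vanishes for $n\le1$. For $2\le n\le m$, expanding the exponential and using Equation 5.4 shows that the second is $O(\nu^{m+1})$. The event $n>m$ also has probability $O(\nu^{m+1})$. The constants here may depend on $m$ and $A$. Since the clusters are independent, the total variation distance is $O(Q\nu^{m+1})=o(1)$.

Every estimator thus satisfies $\mathbb E_+|T-\Delta|+\mathbb E_-|T|\ge\Delta-o(1)$. By Equation 5.5, its worst-case error is at least $\Delta/2-\epsilon-o(1)$. We let $\epsilon\to0$ and $\gamma\to\alpha$. □

### 5.3 Illustration

Let $X_1$, $X_2$ and $X_3$ be independent bits, the first two fair and the third with an entropy of $\frac14$ bit. Let $Y=(X_1\oplus X_2,X_3)$, and append irrelevant fair bits as in Proposition 5.2. By Equation 5.1, the importances of $X_1$ and $X_2$ tend to $\alpha^2/2$ bits, and that of $X_3$ tends to $\alpha/4$ bits.

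| | Equation 1.1 | $\alpha=3/4$ | $\alpha=1/2$ | $\alpha=1/4$ |
|---|---|---|---|---|
| $X_1$, $X_2$ | 1/2 | 9/32 | 1/8 | 1/32 |
| $X_3$ | 1/4 | 3/16 | 1/8 | 1/16 |

Table 5.1: Limiting importances in bits, for $N=2^{\alpha p}$.

As Table 5.1 shows, variables that act through an interaction lose their importance faster than those that act alone. For $\alpha<1/2$, the ranking is reversed, even though the sample is exponentially large and the trees are totally randomized.

## 6 CONCLUSIONS

In this work, we extended the characterization of MDI importances from asymptotic conditions to finite samples and finite ensembles. Outside boundedly many octaves of $N$, totally randomized trees approximate the asymptotic decomposition restricted to contexts of probability at least $1/N$ (Section 3). Their importances obey a Berry–Esseen bound of optimal order, uniformly over distributions and dimensions (Section 4). In the worst case, no method can recover the part of the decomposition that they omit (Section 5).

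Several limitations remain. Like Equation 1.1, our analysis concerns categorical variables, multiway splits and trees chosen independently of the data, and we have treated the entropy only. Greedy variable selection and binary splits call for other arguments. In addition, the normal approximation involves the exact mean and variance of an importance. Turning it into a test of irrelevance requires estimating both under the null hypothesis, which we leave for future work.
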